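# How Many Neurons Does Convex Efficient Coding Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small population be as efficient as an unlimited one? Dorrell, Latham and Whittington (2026) make efficient coding problems convex by supplying enough neurons, and name this requirement as a limitation of their theory. We determine how far it can be relaxed in their basic model: a nonnegative code from which $d$ variables are exactly linearly decodable, with quadratic costs on activity and readout weights. First, we show that $O(\min\{d/\varepsilon^2,\,d^2/\varepsilon\})$ neurons always come within a factor $1+\varepsilon$ of the convex optimum, however many stimuli there are. Second, we construct datasets that need about this many. For $\varepsilon=d^{-\alpha}$, with $\alpha>0$ fixed and $d$ large, the bounds agree up to a power of $\log d$, and up to a constant depending on $\alpha$ when $\alpha<1/2$. In sum, the worst-case price of a limited population has two regimes, which meet near $d^3$ neurons.

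## 1 Introduction

Efficient coding theories predict neural responses by minimising the cost of representing a set of stimuli. These minimisations are rarely convex in the responses. Building on Sengupta et al. (2018), Dorrell et al. (2026) showed that many of them are convex in the matrix of dot products between population responses. The reformulation needs a large population, which they take to mean more neurons than stimuli.

Real circuits encounter far more stimuli than they have neurons. For the convex theory to describe such a circuit, its optimum must be nearly attainable with a number of neurons that does not grow with the dataset. Dorrell et al. observe that the difficulty disappears when the optimum happens to use few neurons. Here we ask what happens in general.

We study their basic nonlinear model, in which $m$ nonnegative neurons encode $d$ variables for an exact linear readout (Section 2). In Section 3 we show that, for $m\ge4d$, the relative excess energy is at most a constant times

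$$\min\Big\{\sqrt{d/m},\ d^2/m\Big\}.$$

One might expect a better rate. Errors around an optimum usually cost energy only at second order, which suggests $d/m$, and for the affine autoencoder of Dorrell et al. this rate is indeed attainable. Our main result, in Section 4, shows that the nonlinear model behaves differently. For large $d$ and $4d\le m\le\exp(d^{1/4})$, the displayed bound is optimal up to logarithmic factors. In the datasets that prove this, each neuron is slightly inhibited on a large set of stimuli, so recruiting it to correct an error there has a first-order cost. Section 5 relates these results to other models in the same framework.

## 2 Efficient Codes with a Neuron Budget

We write $|\cdot|$ for the Euclidean norm of a weight vector. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product over stimuli (Frobenius, for matrices). We put $t_+=\max(t,0)$ and $t_-=(-t)_+$.

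**Problem 1 (Nonnegative Linearly Decodable Coding).** The columns of a nonzero matrix $Y\in\mathbb R^{d\times N}$ are the targets for $N$ stimuli. A *code* with $m$ neurons consists of readout weights $w_j\in\mathbb R^d$ and tuning curves $z_j\in\mathbb R^N_{\ge0}$ with $Y=\sum_{j=1}^m w_jz_j^T$. Minimise its energy

$$\mathcal E=\tfrac12\sum_{j=1}^m\big(|w_j|^2+\|z_j\|^2\big).$$

This is equation (2) of Dorrell et al. (2026). Their objective $N^{-1}\|Z\|^2+\lambda\|W\|^2$ becomes $2\sqrt{\lambda/N}\,\mathcal E$ after rescaling $W$ and $Z$ by reciprocal factors, so ratios of optimal energies do not depend on $\lambda$.

**Definition 1 (Excess Energy).** Let $\mathcal E_m(Y)$ be the infimum in Problem 1, and let $\mathcal E_\infty(Y)=\inf_m\mathcal E_m(Y)$ be the value of the convex problem. The worst-case excess energy is

$$\Delta(d,m)=\sup_{N}\ \sup_{0\ne Y\in\mathbb R^{d\times N}}\frac{\mathcal E_m(Y)}{\mathcal E_\infty(Y)}-1 .$$

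**A Motivating Example.** Exact optimality can require many more than $N$ neurons (Jacot et al., 2022). Let $Y=\sum(e_a+e_b)(e_a+e_b)^T$, summed over the edges of a balanced complete bipartite graph on $N$ vertices. Every code satisfies $\mathcal E-\operatorname{Tr}Y=\frac12\sum_j|w_j-z_j|^2$, so an optimal code has $Y=\sum_jz_jz_j^T$. The zeros of $Y$ allow each $z_j$ to cover at most one edge. Hence $N^2/4$ neurons are needed. We therefore study near-optimality.

## 3 Small Populations Are Nearly Optimal

**Theorem 1 (Sufficient Population Size).** *For all $d\ge1$ and $m\ge4d$,*

$$\Delta(d,m)\le\min\Big\{2\sqrt{d/m},\ 50\,d^2/m\Big\}.$$

The proof is in Appendix A. For the first bound, we sample neurons from an optimal code and repair the decoding error with $d$ ON-OFF pairs. For the second, we adjust the gains of the sampled neurons separately on each stimulus before making the repair. Gain changes leave silent neurons silent, and cost energy only at second order.

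**Previous Work.** The value $\mathcal E_\infty$ is a decomposition norm in the sense of Bach (2013), and is attained with at most $\min\{Nd,N^2\}$ neurons (Bach, 2013; Shenouda et al., 2024). Maurey's sampling argument (Pisier, 1981) gives approximate fits with a number of neurons independent of $N$. Our first bound is a short consequence of that argument. The second needs the additional gain adjustment.

## 4 When Is a Small Population Not Enough?

**Theorem 2 (Necessary Population Size).**

*(a) For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $d_\gamma$ such that, if $d\ge d_\gamma$ and $4d\le m\le d^{2-\gamma}$, then*

$$\Delta(d,m)\ge c_\gamma\sqrt{d/m}.$$

*(b) There are absolute constants $c>0$ and $d_0$ such that, if $d\ge d_0$ and $4d\le m\le\exp(d^{1/4})$, then*

$$\Delta(d,m)\ge\frac{c}{(\log m)^7}\min\Big\{\sqrt{d/m},\ d^2/m\Big\}.$$

These bounds apply to all $m$-neuron codes, including those whose neurons bear no resemblance to the optimal ones.

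**Corollary 1 (Two Regimes).** *Fix $\alpha>0$, put $\varepsilon=d^{-\alpha}$, and let $m^*$ be the least $m\ge4d$ with $\Delta(d,m)\le\varepsilon$. As $d\to\infty$, $m^*$ equals*

$$\min\{d/\varepsilon^2,\ d^2/\varepsilon\}=\begin{cases}d^{1+2\alpha},&\alpha\le1,\\ d^{2+\alpha},&\alpha\ge1,\end{cases}$$

*up to a factor $O_\alpha(\log^{14}d)$. For $\alpha<1/2$ the factor is $O_\alpha(1)$.*

Indeed, Theorem 1 gives the upper bound, which is polynomial in $d$. Theorem 2 then applies at $m=m^*$.

**The Construction.** We plant an optimal population and divide some of the stimuli into $K$ blocks. Each planted neuron has a home block, where it responds with a rectified linear tuning curve. On the other blocks it sits $K^{-1/2}$ below threshold. It also carries a *tag*, a target coordinate into which its response is written.

Rectification lets a block have many more distinguishable tuning curves than input dimensions. A small population therefore has too few neurons at home in a typical block to reproduce the tag coordinates there. It must either recruit inhibited neurons, at first-order cost, or distort active ones, at second-order cost. If $L$ planted neurons share each tag in each block, these options cost roughly $(KL)^{-1/2}$ and $1/L$.

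The planted population has about $dKL$ neurons, and the target space has room for at most about $d$ blocks. These constraints produce the two regimes. The proof, in Appendices B and C, covers every possible response of the small population by building a dual certificate adapted to its weights.

**Previous Work.** The $N^2$ lower bound of Jacot et al. (2022) comes from completely positive rank, whose maximum is $N^2/2+O(N)$ (Lavi, 2026). Such arguments count the neurons in an exact optimum, and do not quantify the loss from using fewer.

The closest quantitative results concern experimental design. Nikolov et al. (2019) show that $d+d/\varepsilon$ measurements, with repetitions allowed, suffice for the average-variance criterion. For the worst-direction criterion, order $d/\varepsilon^2$ can be necessary. Our energy is an average over stimuli, yet nonnegativity makes $d/\varepsilon^2$ necessary for it too, up to logarithms, until $\varepsilon$ falls to about $1/d$.

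## 5 Related Coding Models

**Affine Readouts.** The ON-OFF model of Dorrell et al. allows a free readout bias $b$. Its excess energy, defined over nonconstant targets, satisfies

$$\Delta(d,m+1)\le\Delta_{\rm aff}(d,m)\le\Delta(d,m).$$

For the right inequality, apply Definition 1 to each $Y-b\mathbf 1^T$. For the left, append $N'$ zero columns to $Y$. An affine code of energy $\mathcal E$ for the enlarged dataset has $|b|\sqrt{N'}\le\mathcal E$. On the original stimuli, one extra neuron of energy $|b|\sqrt N$ replaces the bias. Now let $N'\to\infty$.

**ReLU Networks.** Consider a bias-free, one-hidden-layer ReLU network that interpolates $d$-dimensional labels on one-hot inputs. Negative input weights can be set to zero, so minimising weight decay is exactly Problem 1. Both theorems therefore describe the cost of finite width for these networks.

**Affine Encoders.** The nonnegative affine autoencoder of Dorrell et al. needs fewer neurons. Suppose its centred sources span $\mathbb R^d$, and let $k_j$ be neuron $j$'s weights on them. After a linear change of coordinates, its objective is $\sum_jc(k_j)+\operatorname{Tr}(\sum_jk_jk_j^T)^{-1}$. Here $c$ is positive away from zero and positively homogeneous of degree two.

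Nikolov et al. (2019, Corollary 1.6 of the arXiv version) show that any nonnegative weighting of vectors with total weight $m\ge d$ can be replaced by a multiset of $m$ of them, increasing the trace of the inverse second-moment matrix by a factor of at most $m/(m-d+1)$. Applied to the vectors $k_j/\sqrt{c(k_j)}$, this shows that $\lceil d+d/\varepsilon\rceil$ neurons suffice. Corollary 1 thus separates the nonlinear model from the affine one.

## 6 Discussion

In the model studied here, the convex optimum predicts the energy of a finite population accurately once neurons greatly outnumber the encoded variables. The number of stimuli plays no part in this guarantee. Convergence can nevertheless be slow: up to logarithms, the worst-case rate stays at $\sqrt{d/m}$ until $m$ reaches $d^3$.

**Limitation 1: Range of the Lower Bound.** Theorem 2 requires large $d$. We have not determined the rate for fixed $d$ as $m\to\infty$, or the correct logarithmic factors in part (b). The hard datasets are designed for the purpose, and we do not bound their size.

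**Limitation 2: Scope of the Upper Bound.** Theorem 1 starts from an optimal code, so it gives no efficient algorithm. It also concerns energy, and does not assert that the two populations have similar tuning curves.

## References

- Bach, F. (2013). Convex relaxations of structured matrix factorizations. arXiv:1309.3117.
- Dorrell, W., Latham, P. E., and Whittington, J. (2026). Convex efficient coding. *ICLR*. arXiv:2601.10482.
- Friedgut, E., Kalai, G., and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29.
- Jacot, A., Golikov, E., Hongler, C., and Gabriel, F. (2022). Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*. arXiv:2205.15809.
- Lavi, Y. (2026). A linear gap for the maximal cp-rank. arXiv:2610.02289.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
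- Nikolov, A., Singh, M., and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*. arXiv:1802.08318.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Sengupta, A., Pehlevan, C., Tepper, M., Genkin, A., and Chklovskii, D. (2018). Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*.
- Shenouda, J., Parhi, R., Lee, K., and Nowak, R. (2024). Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. *JMLR*, 25.

## Appendix A: Constructing Small Codes

### A.1 ON-OFF Repair

It is convenient to let the stimuli range over any finite measure space, with square-integrable targets and tuning curves. Problem 1 is the case of counting measure. Rescaling a neuron to $(tw,z/t)$ preserves its output, and the best $t$ gives it energy $|w|\|z\|$.

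**Lemma 1.** *Every $\mathbb R^d$-valued target $R$ has a code with $2d$ neurons and energy at most $\sqrt{2d}\,\|R\|$.*

*Proof.* Use the rescaled neurons $(e_i,(R_i)_+)$ and $(-e_i,(R_i)_-)$, and apply Cauchy–Schwarz. ∎

**Lemma 2.** *If $Y\neq0$ is a square-integrable target with at most $d$ coordinates and $m\ge2d$, then $1+\Delta(d,m)\ge\mathcal E_{m+2d}(Y)/\mathcal E_\infty(Y)$.*

*Proof.* Pad $Y$ with zero coordinates, which changes no optimal energy. Approximate it by a simple function $Y'$ with values $y_a$ on cells of mass $\pi_a>0$. Averaging tuning curves within cells preserves a code for $Y'$ and cannot increase its energy. Hence $Y'$ has the same optimal energies as the finite dataset with columns $\sqrt{\pi_a}\,y_a$. By Lemma 1,

$$\mathcal E_m(Y')\ge\mathcal E_{m+2d}(Y)-\sqrt{2d}\,\|Y-Y'\|,\qquad \mathcal E_\infty(Y')\le\mathcal E_\infty(Y)+\sqrt{2d}\,\|Y-Y'\|.$$

Let $\|Y-Y'\|\to0$. ∎

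### A.2 Adjusting Gains

The dual form of the next lemma is a bound on an offset empirical process, of the kind studied by Liang et al. (2015). We prove the version we need.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent, identically distributed vectors in the unit ball of $\mathbb R^d$, with mean $y$. Put*

$$A=\min_{t\in[-1,1]^n}\Big\{\frac1n\sum_jt_j^2+\Big|y-\frac1n\sum_j(1+t_j)X_j\Big|\Big\}.$$

*Then $(\mathbb EA^2)^{1/2}\le5d/n$.*

*Proof.* Let $\bar X$ be the sample mean, $\hat G=\frac1n\sum_jX_jX_j^T$ and $G=\mathbb E\hat G$. Write the norm as a maximum over $|\theta|\le1$ and apply the minimax theorem. The inner minimiser $t_j=\theta\cdot X_j/2$ is feasible, so

$$A=\max_{|\theta|\le1}\big\{\theta\cdot(y-\bar X)-\tfrac14\theta^T\hat G\theta\big\}.$$

Set $\Gamma=G+(4/n)I$, $\xi=\Gamma^{-1/2}(\bar X-y)$ and $\Xi=\Gamma^{-1/2}(\hat G-G)$. If $a=|\Gamma^{1/2}\theta|$, then $\theta\cdot(y-\bar X)\le a|\xi|$ and $\theta^T\hat G\theta\ge a^2-4/n-a\|\Xi\|$. Maximising over $a$ gives

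$$A\le1/n+\big(|\xi|+\|\Xi\|/4\big)^2 .$$

Each of $\xi$ and $\Xi$ is an average of $n$ independent centred terms. The squared norm of a term is at most $n$, and has mean at most $\operatorname{Tr}(\Gamma^{-1}G)\le d$. Expanding the fourth power shows that $\mathbb E|\xi|^4$ and $\mathbb E\|\Xi\|^4$ are at most $(n^2d+3n^2d^2)/n^4\le4d^2/n^2$. Therefore $(\mathbb EA^2)^{1/2}\le1/n+(5/4)^2\,2d/n\le5d/n$. ∎

### A.3 Proof of Theorem 1

Call $wz^T$ an *atom* if $|w|=\|z\|=1$ and $z\ge0$. The atoms form a compact, symmetric, spanning set, and $\mathcal E_\infty$ is the norm whose unit ball is their convex hull. Normalise $\mathcal E_\infty(Y)=1$. Then $Y$ is the mean of a finitely supported random atom. There is also a supporting matrix $\Lambda$ with $\langle\Lambda,Y\rangle=1$ and $\langle\Lambda,wz^T\rangle\le1$ for all atoms.

It follows that $\|(\Lambda^Tw)_+\|\le|w|$ for every $w$. Taking $w=\pm e_i$ gives $\|\Lambda\|^2\le2d$. Each atom in the support has $\langle\Lambda^Tw,z\rangle=1$, so equality in Cauchy–Schwarz gives $z=(\Lambda^Tw)_+$.

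Draw $n=m-2d\ge m/2$ independent atoms $w_jz_j^T$.

**First Bound.** The neurons $(w_j,z_j)/\sqrt n$ have total energy $1$. Their residual $R$ satisfies $\mathbb E\|R\|^2\le1/n$. Lemma 1 gives $\mathcal E_m(Y)\le1+\sqrt{2d/n}$.

**Second Bound.** Fix a stimulus $x$. If the column $\Lambda_x$ is zero, then the target and all sampled responses vanish at $x$, and we leave them alone. Otherwise, apply Lemma 3 to $X_j=w_jz_j(x)/|\Lambda_x|$, obtaining gains $t_j(x)$ and a value $A_x$. Put $z_j'(x)=(1+t_j(x))z_j(x)\ge0$ and $R=Y-\frac1n\sum_jw_jz_j'^T$. Then

$$\|R\|^2\le\sum_x|\Lambda_x|^2A_x^2,\qquad\frac1n\sum_j\|z_j'-z_j\|^2\le\sum_x|\Lambda_x|^2A_x .$$

Since $z'_j$ vanishes wherever $z_j$ does, $\langle z_j,z_j'\rangle=\langle\Lambda^Tw_j,z_j'\rangle$. The neurons $(w_j,z_j')/\sqrt n$ therefore have energy

$$\frac1{2n}\sum_j\big(\|z_j\|^2+\|z_j'\|^2\big)=\langle\Lambda,Y-R\rangle+\frac1{2n}\sum_j\|z_j'-z_j\|^2 .$$

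Repairing $R$ by Lemma 1 and taking expectations gives

$$\mathcal E_m(Y)\le1+2\sqrt{2d}\;\mathbb E\|R\|+\frac{5d^2}n\le1+\frac{25d^2}n .$$

Both bounds now follow from $n\ge m/2$. ∎

## Appendix B: Datasets That Need Many Neurons

We first state what we need from the tuning curves within a block. We then build the dataset, show that neurons of the wrong shape waste energy, and construct a certificate against any small code. Throughout this appendix, $c$ and $C$ denote positive absolute constants.

### B.1 Probe Systems

Fix positive integers $n,L,b$ and $K\ge4$, and put $\beta=K^{-1/2}$. Functions of $x\in\mathbb R^b$ are measured in $L^2$ of the standard Gaussian distribution.

**Definition 2 (Probe System).** A probe system with parameters $\kappa\in(0,1]$, $T\ge1$ and $\eta\in(0,1/4]$ consists of disjoint sets $U_1,\dots,U_n$, each of $L$ unit vectors in $\mathbb R^b$, and a function $\psi_u$ for each of these vectors. They must satisfy the following conditions.

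- **P1.** $\|\sum_uc_u\psi_u\|^2\le2\sum_uc_u^2$ for all real coefficients $c_u$.
- **P2.** $\langle\psi_u,(u\cdot x-\beta)_+\rangle\ge\kappa$ for every $u$.
- **P3.** For every $i$, $v\in\mathbb R^b$ and $\sigma\ge0$, one element of $U_i$ can be omitted so that the others satisfy $\sum_u|\langle\psi_u,(v\cdot x-\sigma)_+\rangle|\le\eta\kappa|v|$.
- **P4.** For every $i$ and $A\subseteq U_i$, the function $\Psi_A=L^{-1/2}\sum_{u\in A}\psi_u$ satisfies $\|(|\Psi_A|-T)_+\|\le\beta$.

**Proposition 1.** *There are absolute constants $\eta\in(0,1/4]$ and $c>0$ with the following property. Suppose a probe system with this $\eta$ exists, $d\ge1+n+Kb$, and $4d\le m\le KnL/48$. Then*

$$\Delta(d,m)\ge c\min\Big\{\frac{\kappa}{T\sqrt{KL}},\ \frac{\kappa^2}{L}\Big\}.$$

The rest of this appendix proves the proposition.

### B.2 Stimuli That Fix the Shape of a Neuron

Write a weight vector as $w=(s,\tau,v)$, where $s\in\mathbb R$, the tag $\tau$ lies in $\mathbb R^n$, and $v=(v_1,\dots,v_K)\in(\mathbb R^b)^K$. Put $r=|v|$ and $r_B=|v_B|$.

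The stimulus space is the disjoint union of the groups below. The last column defines a vector-valued function $\Lambda$ on this space.

| Group | Stimulus | Total mass | $\Lambda\cdot w$ |
|---|---|---|---|
| I | standard Gaussian $g\in\mathbb R^{Kb}$ | $C_0$ | $s+g\cdot v$ |
| II | standard Gaussian $g\in\mathbb R^{n}$ | $1$ | $s+g\cdot\tau$ |
| III | uniform $\xi\in\{\pm1\}^n$ | $1$ | $s+\xi\cdot\tau$ |
| Block $B=1,\dots,K$ | standard Gaussian $x\in\mathbb R^b$ | $1$ each | $x\cdot v_B-\beta s$ |

For a scalar standard Gaussian $g$, with distribution function $\Phi$, define

$$F(r,s)=\mathbb E(rg+s)_+^2,\qquad\rho(t)=\big(\mathbb E(g-t)_+^2\big)^{1/2}.$$

Let $P(w)$ be the contribution of groups I–III to $\|(\Lambda\cdot w)_+\|^2$. The blocks contribute $\sum_BF(r_B,-\beta s)$. We measure the mismatch of a weight vector by $\nu\ge0$, where

$$\nu^2=(r-s)^2+\min_{i,\pm}|\tau\mp se_i|^2 .$$

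**Lemma 4.** *There are absolute constants $C_0,c_0>0$ and a quadratic form $q$ such that:*

1. *If $s>0$, then $q(w)-P(w)-F(r,-\beta s)\ge c_0\nu^2$.*
2. *For every $w$, $q(w)-\|(\Lambda\cdot w)_+\|^2\ge c_0\nu^2$ and $q(w)\ge|w|^2/2$.*
3. *If $w=(1,e_i,v)$ with $v$ a unit vector supported on one block, then $q(w)=\|(\Lambda\cdot w)_+\|^2=E_0$. The number $E_0$ depends only on $\beta$ and is at most $C$.*

*Proof.* **Tangent forms.** The function $f_t(y)=F(\sqrt y,t)$ has derivative $\Phi(t/\sqrt y)$, by Gaussian integration by parts. Homogenising its tangent at $y=1$ gives

$$q_t(r,s)=\Phi(t)r^2+\big(F(1,t)-\Phi(t)\big)s^2 .$$

For $s>0$, the functions $q_t(r,s)$ and $F(r,ts)$ agree to first order in $r$ at $r=s$. We take

$$q(w)=C_0\,q_1(r,s)+q_1(|\tau|,s)+(s^2+|\tau|^2)+q_{-\beta}(r,s).$$

Part 3 follows by substitution, since $1+\xi_i\ge0$ and $F(0,-\beta)=0$.

**Groups I and II.** We claim that, for an absolute $c_1>0$,

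$$q_1(r,s)-F(r,s)\ge c_1(r-s)^2\qquad(r\ge0,\ s\in\mathbb R).\tag{1}$$

Since $f_1''<0$, the left side is positive for $s>0$ except at $r=s$, where it has a nondegenerate double zero in $r$. For $s<0$ it is positive because $F(r,s)<F(r,-s)$. For $s=0$ it equals $(\Phi(1)-\frac12)r^2$. Homogeneity and compactness of the unit half-circle give (1).

**Group III.** This step is the Friedgut–Kalai–Naor (2002) argument, in the hypercontractive form of O'Donnell (2014, Chapter 9). Suppose first that $|\tau|=1$. Put $S=\xi\cdot\tau$ and $V=S^2-1$. Then $\mathbb EV=0$ and

$$\mathbb EV^2=2\Big(1-\sum_i\tau_i^4\Big)\ge2\big(1-\max_i|\tau_i|\big)=\min_{i,\pm}|\tau\mp e_i|^2 .$$

Bonami's inequality gives $\|V\|_4\le3\|V\|_2$ for a polynomial of degree two in independent signs. By Hölder's inequality,

$$\|V\|_2\le9\|V\|_1=18\,\mathbb E\big[(|S|-1)_+(|S|+1)\big]\le36\,\|(|S|-1)_+\|_2 .$$

Rescaling and using the triangle inequality gives, for all $\tau$ and $s$,

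$$\min_{i,\pm}|\tau\mp se_i|\le36\,\|(|\xi\cdot\tau|-s)_+\|_2+37\,\big||\tau|-s\big| .$$

By symmetry of $\xi$,

$$s^2+|\tau|^2-\mathbb E(s+\xi\cdot\tau)_+^2=\mathbb E(s+\xi\cdot\tau)_-^2\ge\tfrac12\|(|\xi\cdot\tau|-s)_+\|_2^2 .$$

Combining these estimates with (1) yields

$$q(w)-P(w)-q_{-\beta}(r,s)\ge C_0c_1(r-s)^2+c\min_{i,\pm}|\tau\mp se_i|^2 .\tag{2}$$

Fix $C_0=3/c_1$.

**Blocks.** Suppose $s>0$. The function $r\mapsto q_{-\beta}(r,s)-F(r,-\beta s)$ vanishes to first order at $r=s$, and its second derivative is at least $-2$. It is therefore at least $-(r-s)^2$. Together with (2), this proves part 1.

For $\sigma,r>0$ we have $F(r,-\sigma)=r^2\rho(\sigma/r)^2$. As $\rho$ is decreasing,

$$F(r_B,-\sigma)\le r_B^2\,\rho(\sigma/r)^2,\qquad\sum_Br_B^2\,\rho(\sigma/r)^2=F(r,-\sigma).\tag{3}$$

Thus part 1 implies the first inequality of part 2 when $s>0$. (If $r=0$, the block terms vanish.)

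When $s\le0$, we have $\sum_BF(r_B,-\beta s)\le r^2+s^2$ and $q_{-\beta}(r,s)\ge-s^2/2$. Hence $q_{-\beta}(r,s)-\sum_BF(r_B,-\beta s)\ge-\frac32(r-s)^2$, and (2) again suffices.

Finally, $2q(w)=q(w)+q(-w)\ge\|\Lambda\cdot w\|^2\ge|w|^2$. ∎

### B.3 The Target

Write $q(w)=|Hw|^2$ with $H$ invertible. Coding a target $Y$ with weight cost $q$ is equivalent to coding $HY$ with Euclidean weight cost. We may therefore use the energy $\mathcal E=\frac12\sum_j(q(w_j)+\|z_j\|^2)$.

For each block $B$ and each $u\in U_i$, let $w_{B,u}=(1,e_i,v)$, where $v_B=u$ and the other blocks of $v$ are zero. With $M=KnL$, define

$$Y=\frac1M\sum_{B,u}w_{B,u}\,(\Lambda\cdot w_{B,u})_+ .$$

By part 3 of Lemma 4, this expression gives a code of energy $E_0$, and $\langle\Lambda,Y\rangle=E_0$.

For $z\ge0$ we have $\|z\|^2-2\langle a,z\rangle\ge-\|a_+\|^2$. Consequently every code for $Y$, and every square-integrable vector-valued $\Theta$, satisfy

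$$2\mathcal E\ge2E_0+2\langle\Theta,Y\rangle+\sum_j\Big(q(w_j)-\|((\Lambda+\Theta)\cdot w_j)_+\|^2\Big).\tag{4}$$

Taking $\Theta=0$ shows that $E_0$ is the optimal energy.

### B.4 A Certificate Against a Small Code

Fix any code with at most $M/32$ neurons. Call a neuron *regular* if $s>0$ and $\nu\le s/2$. A regular neuron has $s/2\le r\le3s/2$. For each one, fix a decomposition $\tau=\pm se_i+\tau'$ with $|\tau'|\le\nu$. Its *home blocks* are those with $r_B>r/4$, of which there are at most $16$.

For each regular neuron and each of its home blocks $B$, mark the pair $(B,u)$, where $u\in U_i$ is the element omitted by P3 for the vector $v_B$ and threshold $\sigma=\beta s$. At most $M/2$ pairs are marked. Let $A_{B,i}$ contain those $u\in U_i$ for which $(B,u)$ is unmarked.

Take $0<\delta\le c_2\beta/T$, where $c_2\le1/2$ is a small absolute constant. Let $\Theta$ vanish on groups I–III. On block $B$, define it by

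$$\Theta\cdot w=h_B:=\delta\sum_i\tau_i\Psi_{A_{B,i}} .$$

By P1, $\|h_B\|\le\sqrt2\,\delta|\tau|$.

When P3 is applied to $v=u\in U_i$ and $\sigma=\beta$, condition P2 forces the omitted element to be $u$. Also, each planted neuron is silent on all blocks but its own. Therefore

$$\langle\Theta,Y\rangle=\frac\delta M\sum_{B,i}\sum_{u\in U_i}\langle\Psi_{A_{B,i}},(u\cdot x-\beta)_+\rangle\ge\frac{\delta\kappa}{\sqrt L}\Big(\frac12-\eta\Big)\ge\frac{\delta\kappa}{4\sqrt L}.\tag{5}$$

**Lemma 5.** *If $c_2$ is small enough, every neuron of the fixed code satisfies*

$$q(w)-\|((\Lambda+\Theta)\cdot w)_+\|^2\ge-Cs^2\Big(\delta^2+\frac{\eta\delta\kappa}{\sqrt L}\Big),$$

*where $c_2$ and $C$ do not depend on $\eta$.*

*Proof.* **Irregular neurons.** Here $|s|\le2\nu$ and $r,|\tau|\le3\nu$. On the union of the blocks, $\Lambda\cdot w$ has squared norm $r^2+s^2\le13\nu^2$. The squared norm of $\Theta\cdot w$ is at most $2K\delta^2|\tau|^2\le18c_2^2\nu^2$. Adding $\Theta$ therefore increases $\|(\Lambda\cdot w)_+\|^2$ by at most $Cc_2\nu^2$. For small $c_2$, part 2 of Lemma 4 absorbs this increase.

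**Regular neurons, away from home.** Put $\sigma=\beta s$ and $t=\sigma/r$, so that $0<t\le2\beta\le1$. Write

$$h_B=\pm s\delta\Psi_{A_{B,i}}+h_B',\qquad\|h_B'\|\le\sqrt2\,\delta\nu .$$

Since $s\delta T\le\sigma/2$, condition P4 gives

$$\zeta_B:=\|(h_B-\sigma/2)_+\|\le\delta(\beta s+\sqrt2\,\nu)\le2c_2\sigma.\tag{6}$$

Suppose $0<r_B\le r/4$, and put $t'=\sigma/(2r_B)$. Then $t'-t\ge\sigma/(4r_B)$. The derivative of $\rho$ is continuous and negative on $[0,2]$, so $\rho(t)-\rho(t')\ge c\min\{1,t'-t\}$. Hence, for an absolute $c_3>0$,

$$\|(x\cdot v_B-\sigma+h_B)_+\|\le r_B\rho(t')+\zeta_B\le r_B\rho(t)-c_3\min\{r_B,\sigma\}+\zeta_B .$$

The outer inequality also holds when $r_B=0$.

Take $2c_2\le c_3$, so that $\zeta_B\le c_3\sigma$. If $\zeta_B\le c_3r_B$, the right side is at most $r_B\rho(t)$. Otherwise it is at most $C\zeta_B$. In both cases, (6) gives

$$\|(x\cdot v_B-\sigma+h_B)_+\|^2\le r_B^2\rho(t)^2+C\delta^2(\beta^2s^2+\nu^2).\tag{7}$$

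**Regular neurons, at home.** Let $f=(x\cdot v_B-\sigma)_+$. By (3), $\|f\|\le r_B\rho(t)\le3s/2$. The element omitted by P3 was marked, so

$$|\langle h_B,f\rangle|\le\frac{s\delta\eta\kappa\,r_B}{\sqrt L}+\sqrt2\,\delta\nu\|f\| .$$

Pointwise, $(x\cdot v_B-\sigma+h_B)_+\le|f+h_B|$. It follows that

$$\|(x\cdot v_B-\sigma+h_B)_+\|^2\le r_B^2\rho(t)^2+C\Big(\frac{\eta\delta\kappa}{\sqrt L}s^2+\delta\nu s+\delta^2s^2\Big).\tag{8}$$

**Summing over blocks.** We use (7) at most $K=\beta^{-2}$ times and (8) at most $16$ times. By (3), the blocks contribute at most

$$F(r,-\sigma)+C\Big(c_2^2\nu^2+\delta\nu s+\delta^2s^2+\frac{\eta\delta\kappa}{\sqrt L}s^2\Big).$$

Choose $c_2$ with $Cc_2^2\le c_0/2$, and use $C\delta\nu s\le c_0\nu^2/2+C'\delta^2s^2$. Part 1 of Lemma 4 absorbs the terms in $\nu^2$. ∎

### B.5 Proof of Proposition 1

Suppose the fixed code has $\mathcal E\le2E_0$. Then $\sum_js_j^2\le2\sum_jq(w_j)\le8E_0\le C$. Combining (4), (5) and Lemma 5 gives

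$$\mathcal E-E_0\ge\frac{\delta\kappa}{4\sqrt L}-C_1\Big(\delta^2+\frac{\eta\delta\kappa}{\sqrt L}\Big)$$

for an absolute $C_1\ge1$. Choose

$$\eta=\frac1{16C_1},\qquad\delta=\min\Big\{\frac{c_2\beta}T,\ \frac{\kappa}{16C_1\sqrt L}\Big\}.$$

Then $\mathcal E-E_0\ge\delta\kappa/(8\sqrt L)$. Since $E_0\le C$, the relative excess is at least the quantity in Proposition 1. The same conclusion is immediate if $\mathcal E>2E_0$.

This bound holds for every code with at most $M/32$ neurons. Since $m+2d\le3m/2\le M/32$, Lemma 2 completes the proof. ∎

## Appendix C: Two Probe Systems

In both constructions $n=\lfloor d/2\rfloor$, $J=\lceil48m/n\rceil$, and $d$ is sufficiently large. Proposition 1 applies provided $KL\ge J$ and $1+n+Kb\le d$.

### C.1 Sign Probes: Proof of Theorem 2(a)

Fix an even integer $k>1/\gamma$. Put $b=\lceil kn^{1/k}\rceil$, so that $\binom bk\ge n$, and take $L=T=1$. Choose $n$ distinct $k$-subsets $S$ of the coordinates. For each, set

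$$u=k^{-1/2}\mathbf 1_S,\qquad\psi_u=\pm\prod_{l\in S}\operatorname{sign}(x_l).$$

These probes are orthonormal and bounded by one, which gives P1 and P4. Condition P3 is vacuous when $L=1$.

For P2, use $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$ and $\mathbb E[\operatorname{sign}(g)e^{\mathrm i\omega g}]=\mathrm i\,\mathbb E\sin(\omega|g|)$. Since $k$ is even,

$$\Big|\,\mathbb E\Big[\psi_u\,\Big|\sum_{l\in S}x_l\Big|\Big]\Big|=\frac2\pi\int_0^\infty\frac{\big(\mathbb E\sin(\omega|g|)\big)^k}{\omega^2}\,d\omega>0 .$$

The probe is an even function, so it is orthogonal to $u\cdot x$. We can therefore choose its sign so that $\langle\psi_u,(u\cdot x)_+\rangle=2\kappa$, where $\kappa\in(0,1]$ depends only on $k$. Moving the threshold to $\beta$ changes this inner product by at most $\beta$. Thus P2 holds for $K=J+\lceil4/\kappa^2\rceil$.

We have $K=O_\gamma(m/d)$ and $Kb=O_\gamma(d^{1-\gamma+1/k})=o(d)$. Proposition 1 gives $\Delta(d,m)\ge c\min\{\kappa/\sqrt K,\kappa^2\}\ge c_\gamma\sqrt{d/m}$. ∎

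### C.2 Oscillating Probes: Proof of Theorem 2(b)

Put $\ell=\log m$ and

$$p=2\lceil\ell\rceil,\quad b=\lceil600\ell^3\rceil,\quad\omega=4\ell,\quad\kappa=\frac1{4\omega^2},\quad T=e\sqrt p,$$

$$K=\min\{J,\lfloor d/(4b)\rfloor\},\qquad L=\lceil J/K\rceil .$$

Since $\ell\le d^{1/4}$ and $d$ is large, we have $4\le K\le m$, $L\le m$, $p\le4\ell$, $J\le KL\le2J$ and $1+n+Kb\le d$.

Choose $nL\le m^2$ unit vectors with $|u\cdot u'|\le1/(2p)$ for all distinct pairs. Such vectors exist: for random points of $\{\pm b^{-1/2}\}^b$, Hoeffding's inequality bounds the failure probability by $m^4e^{-b/(8p^2)}<1$. Divide them into $U_1,\dots,U_n$, and set

$$\psi_u(x)=-\cos\big(\omega(u\cdot x-\beta)\big).$$

Expanding the cosines gives, for any $u_1,\dots,u_k$,

$$\Big|\,\mathbb E\prod_{l=1}^k\psi_{u_l}\Big|\le2^{-k}\sum_{\text{signs}}\exp\Big(-\frac{\omega^2}2\Big|\sum_l\pm u_l\Big|^2\Big).\tag{9}$$

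The Gram matrix of at most $p$ distinct chosen vectors has least eigenvalue at least $1/2$. So, for $k\le p$, a signed sum in (9) either cancels in pairs or has squared norm at least $1/2$.

**P1.** The Gram matrix of the probes has diagonal entries at most one. By (9), its other entries have magnitude at most $e^{-4\ell^2}\le m^{-2}$. Its operator norm is therefore at most two.

**P2.** Three integrations by parts give, uniformly for $0\le\beta\le1/2$,

$$\langle\psi_u,(u\cdot x-\beta)_+\rangle=-\int_0^\infty t\,\Phi'(t+\beta)\cos(\omega t)\,dt=\frac{\Phi'(\beta)}{\omega^2}+O(\omega^{-3}).$$

This is at least $\kappa$ for large $d$, because $\Phi'(\beta)>1/3$.

**P3.** The case $v=0$ is trivial, and otherwise we may rescale to $|v|=1$. Integrating out the component of $x$ orthogonal to $v$ gives

$$|\langle\psi_u,(v\cdot x-\sigma)_+\rangle|\le\exp\big(-\omega^2(1-(u\cdot v)^2)/2\big).$$

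For distinct $u,u'$ we have $(u\cdot v)^2+(u'\cdot v)^2\le1+1/(2p)<3/2$. Hence at most one $u$ has $(u\cdot v)^2>3/4$. After omitting it, the sum over $U_i$ is at most $me^{-2\ell^2}\le\eta\kappa$.

**P4.** Among signed $p$-tuples from $A\subseteq U_i$, at most $(p-1)!!\,(2L)^{p/2}$ cancel in pairs. By (9),

$$\mathbb E\Psi_A^p\le(p/2)^{p/2}+L^{p/2}e^{-4\ell^2}\le p^{p/2}.$$

Consequently $\|(|\Psi_A|-T)_+\|^2\le T^{2-p}p^{p/2}=pe^{2-p}\le1/m\le\beta^2$.

**Conclusion.** We have $\kappa/(T\sqrt{KL})\ge c\,\ell^{-5/2}\sqrt{d/m}$. If $K=J$, then $L=1$. Otherwise $K\ge d/(8b)$, and $L\le2J/K\le Cm\ell^3/d^2$. In either case,

$$\kappa^2/L\ge c\,\ell^{-7}\min\{1,d^2/m\}.$$

Proposition 1 now gives $\Delta(d,m)\ge c\,\ell^{-7}\min\{\sqrt{d/m},\,d^2/m\}$. ∎
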